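# A Compactness Proof of Convergence of Curvilinear Search for p-Harmonic Flows on Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldfarb, Wen, and Yin proved that their curvilinear search method with Armijo–Wolfe step sizes drives the gradient of a finite difference $p$-harmonic energy of maps into $S^2$ to zero. We give a short, self-contained proof of this theorem. It covers every $p\ge1$, with the energy regularized when $p<2$, and every initial point at which the energy is defined. The argument is that, below a given energy and above a given positive gradient norm, the acceptable pairs of a point and a step size form a compact set in which the step size never vanishes. No Lipschitz constant, matrix norm, or symbolic computation is needed.

**Key words.** $p$-harmonic maps, curvilinear search, Armijo–Wolfe conditions, global convergence, compactness

**AMS subject classifications.** 58E20, 65K05, 65N06, 90C30

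## 1. Introduction.

This paper concerns the curvilinear search method of Goldfarb, Wen, and Yin [3] for the problem

$$\min \int_\Omega |\nabla \mathbf U(\mathbf x)|_F^p\,d\mathbf x \quad\text{s.t.}\quad \mathbf U(\mathbf x)\in S^2,\quad \mathbf U|_{\partial\Omega}\ \text{given},$$

where $\Omega$ is a rectangle, $S^2$ is the unit sphere of $\mathbb R^3$, and $1\le p<\infty$. The method builds on a scheme of Vese and Osher [10] and was later extended to orthogonality constraints [11]. It decreases a finite difference energy $E_p$ along curves that satisfy the constraints exactly. The main theorem of [3], Theorem 2.13 there, states that $\|\nabla E_p(\mathbf U^n)\|\to0$ along the full sequence of iterates whenever the step sizes satisfy the Armijo–Wolfe conditions [12].

Three approaches to such a result are close to our subject. The first is the proof in [3]. It differentiates the energy component by component (Appendix B) and finds the 2-norms of two matrices by symbolic computation (Lemma 2.12 and Appendix A). It then obtains a contradiction by estimating the change in the slope of the energy along a subsequence of steps.

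The second is Zoutendijk's argument [7, Theorem 3.2], which was carried over to manifolds in [8] and [9, Theorem 4.1] and used for a related search on a sphere in [2]. It requires a Lipschitz estimate for the slope, as do the rates obtained in [1] for other step size rules. In the present problem that estimate would have to be localized, because the energy can be infinite on the search curve (Remark 2.5). The third approach replaces the Lipschitz estimate by uniform continuity and a weakened Zoutendijk lemma; see [5, section 4.2] for searches along straight lines.

Our proof does not estimate the change in slope at all. Given a bound on the energy and a positive lower bound on the gradient norm, the Armijo–Wolfe conditions define a compact set of pairs $(\mathbf U,\tau)$, and this set does not meet $\tau=0$. Each step from such a pair therefore gains a fixed amount of energy, and only finitely many can be taken. Deducing convergence from closedness is a classical idea, associated with Zangwill [13] and applied to inexact line searches in [4]. Our contribution is to reduce the theorem of [3] to this idea and to a single calculation on one edge of the grid. That calculation yields the gradient formula. It also shows that the level sets avoid the singularities of $E_p$, a point not addressed in [3].

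Section 2.1 treats the energy and section 2.2 the search curve. The algorithm and the convergence theorem are in section 2.3. The proofs use only elementary calculus and linear algebra, and no result of [3] is assumed.

## 2. The discrete descent method and its convergence.

### 2.1. The finite difference energy and its gradient.

We first write the discretization of [3] in vector form. A configuration $\mathbf U$ assigns a vector $\mathbf U_k\in\mathbb R^3$ to each node $k=(i,j)$, where $0\le i\le m_x$ and $0\le j\le m_y$. The boundary values are fixed unit vectors and the interior values are the variables. The symbols $\nabla$ and $\|\cdot\|$ denote the Euclidean gradient and norm in these variables.

Each node $(i,j)$ with $i,j\ge1$ is the head of two edges. One has tail $(i-1,j)$ and length $h_x$, and the other has tail $(i,j-1)$ and length $h_y$. For an edge $e$ of length $h_e$, with value $\mathbf a$ at its tail and $\mathbf b$ at its head, let

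$$S_e=\Big|\frac{\mathbf a+\mathbf b}{2}\Big|^2,\qquad \mathbf f_e=\frac1{S_e}\,\frac{\mathbf a+\mathbf b}{2}\times\frac{\mathbf b-\mathbf a}{h_e}=\frac{\mathbf a\times\mathbf b}{h_eS_e}. \tag{2.1}$$

The discrete energy is

$$E_p(\mathbf U)=\sum_{i,j\ge1}F_{i,j},\qquad F_{i,j}=\Big(\xi+\sum_{e\text{ with head }(i,j)}|\mathbf f_e|^2\Big)^{p/2}. \tag{2.2}$$

Write $F_e$ for the term $F_{i,j}$ in which $e$ occurs. At each interior node $k$ the method uses the vector

$$\mathbf H_k=p\sum_{e\ni k}F_e^{(p-2)/p}\,\frac{\sigma_{k,e}\,\mathbf f_e}{h_eS_e}, \tag{2.3}$$

where $\sigma_{k,e}=1$ if $k$ is the tail of $e$ and $\sigma_{k,e}=-1$ if $k$ is the head. In the notation of [3] we have $\mathbf f_e=(f_3,-f_2,f_1)$, so (2.2) and (2.3) are formulas (2.16) and (2.18) of that paper.

We assume that

$$p\ge1,\qquad \xi\ge0,\qquad\text{and}\qquad \xi>0\ \text{ if }p<2. \tag{2.4}$$

This includes the choices of [3], namely $\xi=0$ for even $p$ and $\xi>0$ for odd $p$. Under (2.4), $E_p$ is continuously differentiable and $\mathbf H$ is continuous on the open set where all $S_e>0$.

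Let $\mathcal M$ be the compact set of configurations with $|\mathbf U_k|=1$ for all $k$. Let $\mathcal D\subset\mathcal M$ be the relatively open subset on which all $S_e>0$, that is, on which the energy is defined. We put $E_p=+\infty$ on $\mathcal M\setminus\mathcal D$.

**Lemma 2.1.** *The function $E_p:\mathcal M\to[0,+\infty]$ is continuous. For $\mathbf U\in\mathcal D$ and every interior node $k$,*

$$(\nabla E_p(\mathbf U))_k=\mathbf U_k\times\mathbf H_k. \tag{2.5}$$

*Proof.* 1. Consider one edge and drop its subscript. Let $\mathbf a,\mathbf b$ be the unit vectors at its ends, in either order, and let $c=\langle\mathbf a,\mathbf b\rangle$. Then $S=(1+c)/2$ and $|\mathbf a\times\mathbf b|^2=1-c^2=2S(1-c)$. Hence

$$|\mathbf f|^2=\frac{|\mathbf a\times\mathbf b|^2}{h^2S^2}=\frac4{h^2}\,\frac{1-c}{1+c}.$$

This tends to $+\infty$ as $S\to0$, which proves the continuity.

2. For arbitrary vectors, $|\mathbf a\times\mathbf b|^2=|\mathbf a|^2|\mathbf b|^2-\langle\mathbf a,\mathbf b\rangle^2$. At unit vectors, the Euclidean gradients of $|\mathbf a\times\mathbf b|^2$ and $S$ with respect to $\mathbf a$ are therefore $2(\mathbf a-c\mathbf b)$ and $(\mathbf a+\mathbf b)/2$. The quotient rule gives

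$$h^2S^2\,\nabla_{\mathbf a}|\mathbf f|^2=2(\mathbf a-c\mathbf b)-2(1-c)(\mathbf a+\mathbf b)=2(c\mathbf a-\mathbf b)=2\,\mathbf a\times(\mathbf a\times\mathbf b).$$

Take $\mathbf a=\mathbf U_k$, so that $\mathbf a\times\mathbf b=h_eS_e\,\sigma_{k,e}\mathbf f_e$ by (2.1). By the chain rule,

$$(\nabla E_p(\mathbf U))_k=\sum_{e\ni k}\frac p2F_e^{(p-2)/p}\,\frac{2\,\mathbf U_k\times\sigma_{k,e}\mathbf f_e}{h_eS_e}=\mathbf U_k\times\mathbf H_k.\qquad∎$$

### 2.2. The search curve.

The search curve $\mathbf U(\tau)$ issuing from $\mathbf U\in\mathcal D$ keeps the boundary values fixed. At the interior nodes it is defined by

$$\mathbf U_k(\tau)=\mathbf U_k-\tau\,\frac{\mathbf U_k(\tau)+\mathbf U_k}{2}\times\mathbf H_k, \tag{2.6}$$

with $\mathbf H_k$ evaluated at $\mathbf U$. Let $\phi(\mathbf U,\tau)=E_p(\mathbf U(\tau))$, and let a prime denote differentiation in $\tau$. The solvability and feasibility arguments in the next lemma are those of [3, Theorem 2.1].

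**Lemma 2.2.** *Equation (2.6) determines a unique point $\mathbf U(\tau)\in\mathcal M$, which depends continuously on $(\mathbf U,\tau)\in\mathcal D\times\mathbb R$. On the set where $\phi$ is finite, $\phi'$ exists and is continuous in $(\mathbf U,\tau)$. Moreover,*

$$\phi'(\mathbf U,0)=-\|\nabla E_p(\mathbf U)\|^2. \tag{2.7}$$

*Proof.* Let $A$ be the skew-symmetric matrix of the map $\mathbf x\mapsto\frac12\mathbf H_k\times\mathbf x$. Then (2.6) reads

$$\mathbf U_k(\tau)-\mathbf U_k=\tau A\,(\mathbf U_k(\tau)+\mathbf U_k). \tag{2.8}$$

Since $I-\tau A$ is invertible, the solution is unique and is a smooth function of $(\mathbf U_k,\mathbf H_k,\tau)$. The inner product of (2.8) with $\mathbf U_k(\tau)+\mathbf U_k$ gives $|\mathbf U_k(\tau)|=|\mathbf U_k|=1$.

Because $\mathbf H$ is continuous, $\mathbf U(\tau)$ and $\mathbf U'(\tau)$ are continuous in $(\mathbf U,\tau)$. So is $\phi'=\langle\nabla E_p(\mathbf U(\tau)),\mathbf U'(\tau)\rangle$ wherever $\mathbf U(\tau)\in\mathcal D$. Differentiating (2.8) at $\tau=0$ gives $\mathbf U_k'(0)=\mathbf H_k\times\mathbf U_k$, and (2.7) follows from (2.5). ∎

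### 2.3. The curvilinear search algorithm and global convergence.

Fix $0<\rho_1<\rho_2<1$. By (2.7), the Armijo–Wolfe conditions for a pair $(\mathbf U,\tau)\in\mathcal D\times[0,\infty)$ are

$$\phi(\mathbf U,\tau)\le E_p(\mathbf U)-\rho_1\tau\|\nabla E_p(\mathbf U)\|^2, \tag{2.9a}$$

$$\phi'(\mathbf U,\tau)\ge-\rho_2\|\nabla E_p(\mathbf U)\|^2. \tag{2.9b}$$

The first condition makes $\phi(\mathbf U,\tau)$ finite, so the derivative in the second exists.

> **Algorithm 1.** Curvilinear search [3].
>
> STEP 0: Choose $\mathbf U^0\in\mathcal D$ and a tolerance $\epsilon\ge0$, and put $n=0$.
>
> STEP 1: Choose any $\tau_n>0$ such that $(\mathbf U^n,\tau_n)$ satisfies (2.9a) and (2.9b).
>
> STEP 2: Put $\mathbf U^{n+1}=\mathbf U^n(\tau_n)$. Stop if $\|\nabla E_p(\mathbf U^{n+1})\|\le\epsilon$. Otherwise increase $n$ by one and return to STEP 1.

The next lemma serves only to show that STEP 1 can always be carried out. Its proof minimizes a standard auxiliary function, used for example in [6].

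**Lemma 2.3.** *For every $\mathbf U\in\mathcal D$, conditions (2.9a) and (2.9b) hold on a nonempty open interval of positive step sizes.*

*Proof.* Let $g=\|\nabla E_p(\mathbf U)\|$. If $g=0$, the constant curve solves (2.6) by (2.5), and every $\tau$ is acceptable.

Otherwise, $\psi(\tau)=\phi(\mathbf U,\tau)+\rho_1g^2\tau$ is a continuous function from $[0,\infty)$ to $[0,+\infty]$ that tends to $+\infty$, so it has a minimizer $\tau^*$. Since $\psi'(0)=-(1-\rho_1)g^2<0$, we have $\tau^*>0$ and $\psi(\tau^*)<\psi(0)<\infty$. Hence $\psi'(\tau^*)=0$, that is, $\phi'(\mathbf U,\tau^*)=-\rho_1g^2>-\rho_2g^2$. Both conditions hold strictly at $\tau^*$, and therefore also near it. ∎

We can now prove [3, Theorem 2.13].

**Theorem 2.4.** *Assume (2.4), and run Algorithm 1 from any $\mathbf U^0\in\mathcal D$. Then either the algorithm stops after finitely many steps or*

$$\lim_{n\to\infty}\|\nabla E_p(\mathbf U^n)\|=0.$$

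*Proof.* Let $C=E_p(\mathbf U^0)$. By Lemma 2.1, the level set $\mathcal L=\{\mathbf U\in\mathcal M: E_p(\mathbf U)\le C\}$ is a compact subset of $\mathcal D$. By (2.9a), no step increases the energy, so all iterates lie in $\mathcal L$. Fix $\eta>0$ and let

$$\mathcal W=\{(\mathbf U,\tau)\in\mathcal L\times[0,\infty):\ \|\nabla E_p(\mathbf U)\|\ge\eta,\ \text{and (2.9a) and (2.9b) hold}\}.$$

By (2.9a) and $E_p\ge0$, the set $\mathcal W$ lies in the compact set of pairs with $\mathbf U\in\mathcal L$, $\mathbf U(\tau)\in\mathcal L$, and $0\le\tau\le C/(\rho_1\eta^2)$. Within that set it is defined by nonstrict inequalities between continuous functions (Lemma 2.2). Thus $\mathcal W$ is compact.

No pair in $\mathcal W$ has $\tau=0$, because (2.7) and (2.9b) would then force $\nabla E_p(\mathbf U)=0$. Hence there is a $\delta>0$ such that $\tau\ge\delta$ on $\mathcal W$.

By (2.9a), every step taken from an iterate with $\|\nabla E_p(\mathbf U^n)\|\ge\eta$ now lowers the energy by at least $\rho_1\delta\eta^2$. There are at most $C/(\rho_1\delta\eta^2)$ such steps. Since $\eta>0$ was arbitrary, the theorem follows. ∎

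*Remark 2.5.* The value $+\infty$ does occur on search curves. Take $m_x=m_y=2$, $h_x=h_y=1$, $p=2$, and $\xi=0$. Place $(1,0,0)$ at the center and at the corners, $(0,1,0)$ at three neighbors of the center, and $(0,-1,0)$ at the fourth. Every $S_e$ equals $1/2$, and $\mathbf H=(0,0,16)$ at the center. By (2.6), the central value at $\tau=1/8$ is $(0,1,0)$, which is antipodal to the fourth neighbor. Thus $\phi(\mathbf U,1/8)=+\infty$. Neither the existence lemma [7, Lemma 3.1] quoted in [3] nor the Zoutendijk theorem [9, Theorem 4.1] applies to this problem as stated, since both assume differentiability along the whole search curve.

*Remark 2.6.* The proof also covers $1<p<2$ with $\xi=0$, provided that the terms of (2.3) with $F_e=0$ are read as zero. Indeed, $\mathbf z\mapsto|\mathbf z|^p$ is continuously differentiable on $\mathbb R^6$ with zero gradient at the origin, and $|F_e^{(p-2)/p}\mathbf f_e|\le F_e^{(p-1)/p}$. Hence $E_p$ is still continuously differentiable where all $S_e>0$, the field $\mathbf H$ is still continuous there, and (2.5) still holds. Likewise, nothing changes if some or all boundary values are treated as variables and updated by (2.3) and (2.6).

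## 3. Conclusion.

Global convergence of the Goldfarb–Wen–Yin method with Armijo–Wolfe steps follows from one calculation on an edge, the continuity of the search curve and its velocity, and the compactness of the set $\mathcal W$. For a fixed discrete problem and fixed $\rho_1,\rho_2$, the bound $C/(\rho_1\delta\eta^2)$ is the same for all initial points of energy at most $C$ and all acceptable step sizes. The constant $\delta$ is not explicit, so the proof, like the original one, gives no rate of convergence.

## REFERENCES

[1] N. Boumal, P.-A. Absil, and C. Cartis, *Global rates of convergence for nonconvex optimization on manifolds*, IMA J. Numer. Anal., 39 (2019), pp. 1–33.

[2] J. Chang, W. Ding, L. Qi, and H. Yan, *Computing the p-spectral radii of uniform hypergraphs with applications*, arXiv:1703.04275, 2017.

[3] D. Goldfarb, Z. Wen, and W. Yin, *A curvilinear search method for p-harmonic flows on spheres*, SIAM J. Imaging Sci., 2 (2009), pp. 84–109.

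[4] D. G. Luenberger and Y. Ye, *Linear and Nonlinear Programming*, 3rd ed., Springer, New York, 2008.

[5] F. Mannel, *A globalization of L-BFGS and the Barzilai–Borwein method for nonconvex unconstrained optimization*, arXiv:2401.03805, 2024.

[6] J. J. Moré and D. J. Thuente, *Line search algorithms with guaranteed sufficient decrease*, ACM Trans. Math. Software, 20 (1994), pp. 286–307.

[7] J. Nocedal and S. J. Wright, *Numerical Optimization*, 2nd ed., Springer, New York, 2006.

[8] W. Ring and B. Wirth, *Optimization methods on Riemannian manifolds and their application to shape space*, SIAM J. Optim., 22 (2012), pp. 596–627.

[9] H. Sato and T. Iwai, *A new, globally convergent Riemannian conjugate gradient method*, arXiv:1302.0125, 2013.

[10] L. A. Vese and S. J. Osher, *Numerical methods for p-harmonic flows and applications to image processing*, SIAM J. Numer. Anal., 40 (2002), pp. 2085–2104.

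[11] Z. Wen and W. Yin, *A feasible method for optimization with orthogonality constraints*, Math. Program., 142 (2013), pp. 397–434.

[12] P. Wolfe, *Convergence conditions for ascent methods*, SIAM Rev., 11 (1969), pp. 226–235.

[13] W. I. Zangwill, *Nonlinear Programming: A Unified Approach*, Prentice-Hall, Englewood Cliffs, NJ, 1969.
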